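# NodeArt: Online Experimental Design for Optimal Sparse Linear Bandits with Changing Arm Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sparse linear bandit, the mean reward depends on $s$ of the $d$ features of an action. For a fixed arm set spanning $\mathbb R^d$, Jang, Zhang and Jun (2022) proved the regret bound $\tilde O((R_{\max}s^2H_*^2n^2)^{1/3})$, where $R_{\max}$ bounds the mean rewards and $H_*$ is a design constant. They left open the cases of unknown covariance and of changing arm sets. We settle both and sharpen their bound. Our algorithm runs in polynomial time on arm sets generated by an unknown, possibly adversarial process. Suppose that some policy, unknown to the learner, loses $\Delta$ per round and has restricted design constant $H$. Then the regret is $\tilde O((\Delta s^2H^2n^2)^{1/3}+sH\sqrt n)$ plus a warm-up cost. On a fixed arm set, $\Delta H^2$ can always be taken at most $2R_{\max}H_*^2$, and it can be arbitrarily smaller. A lower bound matches both terms up to absolute constants in high dimension.

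## 1 Introduction

Recommendation and treatment assignment often involve more features than interactions. Sparse linear bandits model such problems by assuming that only $s$ features affect the reward. Sparsity alone does not remove the dependence on the dimension: the worst-case regret is $\tilde\Theta(\sqrt{sdn})$ [1, 14].

Hao et al. [7] showed that a nearly dimension-free $n^{2/3}$ rate is possible when the arm set supports a well-conditioned design. Jang et al. [8] improved the geometric constant to
$$H_*^2=\min_\mu\max_i\,(Q(\mu)^{-1})_{ii},\qquad Q(\mu)=\mathbb E_{a\sim\mu}[aa^\top],$$
using their estimator PopArt. They also proved that the resulting rate is optimal up to logarithms on a family of arm sets.

Their algorithm computes a design in advance, samples from it, and commits. This has three limitations.

- It needs the exact, invertible covariance matrix of the design.
- It charges $R_{\max}$ for each exploratory round, even when nearly optimal arms are informative.
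- It needs a fixed arm set. When the arms change, a design must be found from far fewer than $d$ observed arm sets.

The first and third are posed as open problems in [8, Section 7]. This paper removes all three.

| | Regret | Arm sets |
|---|---|---|
| Hao et al. [7] | $\tilde O((R_{\max}s^2\mathcal C_{\min}^{-2}n^2)^{1/3})$ | fixed, spanning |
| Jang et al. [8] | $\tilde O((R_{\max}s^2H_*^2n^2)^{1/3})$ | fixed, spanning |
| Schwartz et al. [17] | $\tilde O((s^2\mathcal C_{\min}^{-1}n^2)^{1/3})$ | fixed, spanning, sparse optimal arms |
| Theorem 2 | $\tilde O((\Delta s^2H^2n^2)^{1/3}+sH\sqrt n)$ | changing, unknown law, need not span |
| Theorem 4 | $\Omega((\Delta s^2H^2n^2)^{1/3}+sH\sqrt n)$ | i.i.d. (fixed for the first term) |

*Table 1: Data-poor regret for unit noise, omitting warm-up costs. Here $\mathcal C_{\min}=\max_\mu\lambda_{\min}(Q(\mu))\le H_*^{-2}$, and $(\Delta,H)$ is any attainable pair (Definition 2). The pair $(2R_{\max},H_*)$ is attainable on every fixed spanning arm set. The bound of [17] assumes $\|\theta^*\|_1\le1$.*

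**First** (Section 3), we give an estimator, NodeArt, with the $\ell_\infty$, support and $\ell_1$ guarantees of Warm-PopArt. It uses no covariance matrix and accepts adaptively collected data. It also assigns to each action a score that measures its contribution to accuracy.

**Second** (Section 4), we use this score as an exploration bonus. The resulting algorithm competes with the best trade-off between cost and information that any policy offers, without knowing that policy or its parameters.

**Third** (Section 5), we prove that each term of the regret bound is necessary.

Appendix A discusses related work and the origins of the tools we use.

## 2 Problem Definition and Preliminaries

**Sparse linear bandits with changing arm sets.** Let $d\ge2$, and let $\theta^*\in\mathbb R^d$ have at most $s$ nonzero entries. In round $t=1,\dots,n$, the environment presents a nonempty compact set $\mathcal A_t\subset[-1,1]^d$. This set may be random and may depend on the past in any way. The learner picks $A_t\in\mathcal A_t$ and observes
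$$r_t=\langle\theta^*,A_t\rangle+\eta_t .$$
Given the past, $\mathcal A_t$ and $A_t$, the noise $\eta_t$ is zero-mean and $\sigma$-subgaussian, with $\sigma>0$.

Let $a_t^*$ be an optimal arm in $\mathcal A_t$, and define
$$\Delta_t(a)=\langle\theta^*,a_t^*-a\rangle,\qquad \mathrm{Reg}(n)=\sum_{t=1}^n\Delta_t(A_t).$$
We assume $|\langle\theta^*,a\rangle|\le R_{\max}$ for every offered arm. The learner knows $s$ and $\sigma$, but need not know $R_{\max}$. Ties are broken measurably.

**Windows.** Arm sets may be informative together even if none is informative alone. We therefore split time into consecutive windows $T_1,T_2,\dots$ of a known length $w$ that divides $n$. We write $\mathbb E_q$ for expectation given everything before window $q$. For fixed or i.i.d. arm sets, take $w=1$.

**Definition 1 (Restricted design constant).** Let $\mathcal V_i=\{v: v_i=1,\ \sum_{j\ne i}|v_j|\le4s\}$. For a positive semidefinite matrix $Q$, define
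$$H_s(Q)^{-2}=\min_{i\in[d]}\ \min_{v\in\mathcal V_i}v^\top Qv .$$

If $Q$ is invertible and the $\ell_1$ constraint is dropped, the inner minimum equals $1/(Q^{-1})_{ii}$. Hence
$$H_s^2(Q)\le\max_i(Q^{-1})_{ii}\le1/\lambda_{\min}(Q).\tag{1}$$
For a fixed design matrix, this constant is a form of the sup-norm condition of Juditsky and Nemirovski [9].

**Definition 2 (Attainable pair).** A pair of numbers $(\Delta,H)$ is *attainable* if, whatever the learner does, there are random probability measures $\pi_t$ on $\mathcal A_t$ such that almost surely, for every window $q$,
$$\frac1w\,\mathbb E_q\sum_{t\in T_q}\int\Delta_t\,d\pi_t\le\Delta,\qquad H_s\Big(\frac1w\,\mathbb E_q\sum_{t\in T_q}Q(\pi_t)\Big)\le H .$$

The policy $(\pi_t)$ appears only in the analysis. It may use $\theta^*$, the law of the environment, and all arm sets of the current window. For a deterministic sequence of arm sets, the definition involves no distributional assumption. Taking $v=e_i$ shows that $H\ge1$.

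**Notation.** The sum of the $s$ largest absolute entries of $v$ is a norm, denoted $\|v\|_{(s)}$. The symbol $\lesssim$ hides absolute constants only. For a failure probability $\delta\in(0,1)$ and integers $k\ge0$, put
$$\ell=\log\frac{2d^2\log_2(2n)}{\delta},\qquad b=25s^2w,\qquad \tau_k=16\cdot4^k\,b\ell,\qquad x_k=32\sigma\sqrt{\frac{\ell}{\tau_k}}=\frac{8\sigma\,2^{-k}}{5s\sqrt w}.$$

## 3 Sparse Regression without the Population Covariance

PopArt estimates $\theta_i^*$ by weighting the $t$-th response with $\langle Q^{-1}e_i,A_t\rangle$. Up to scale, this weight is the residual of feature $i$ after regression on the other features. We learn these residuals online, with exponential weights on the vertices
$$U_i=\{e_i\pm4s\,e_j:j\ne i\}$$
of $\mathcal V_i$. The total weight attached to coordinate $i$ then indicates how much that coordinate still needs to be explored.

> **Algorithm 1: NodeArt (online NODEwise regression with hARd Thresholding)**
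>
> Start with $J_0=0$ and $L_0(i,u)=0$ for $i\in[d]$, $u\in U_i$. For each window $q$:
>
> 1. Set $W_q(i,u)=\exp(-L_{q-1}(i,u)/(2b))$ and $W_q(i)=\sum_{u\in U_i}W_q(i,u)$.
> 2. Set $v_{q,i}=\sum_{u\in U_i}W_q(i,u)\,u/W_q(i)$ and $\lambda_{q,i}=W_q(i)/\sum_jW_q(j)$.
> 3. Define the score $I_q(a)=\sum_i\lambda_{q,i}\langle a,v_{q,i}\rangle^2$.
> 4. Receive $(A_t,r_t)$ for $t\in T_q$. With $g_{t,i}=\langle A_t,v_{q,i}\rangle$, update
> $$L_q(i,u)=L_{q-1}(i,u)+\sum_{t\in T_q}\Big(g_{t,i}\langle A_t,u\rangle-\tfrac14g_{t,i}^2\Big),\qquad J_q=J_{q-1}+\sum_{t\in T_q}I_q(A_t).$$
>
> To produce an estimate after a window $q$ with $\tau_k\le J_q<\tau_{k+1}$:
>
> 5. Put $M_{ij}=\sum_{t\le qw}g_{t,i}A_{t,j}$. Let $\theta'$ minimize $\|\theta\|_1$ subject to
> $$\Big|\sum_{t\le qw}g_{t,i}\big(r_t-\langle A_t,\theta\rangle\big)\Big|\le\frac{x_k}8M_{ii}\quad\text{for all }i.$$
> If this is infeasible, set $\theta'=0$.
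> 6. Return $\hat\theta$ with $\hat\theta_i=\theta_i'\,\mathbb 1\{|\theta_i'|>x_k/2\}$.

Every $v\in\mathcal V_i$ has $\|v\|_1\le5s$, so $0\le J_q-J_{q-1}\le b$. We call $J_q$ the *information* collected. The next proposition shows that once this single number is large, every row of $M$ has a dominant diagonal entry. It holds for every sequence of actions.

**Proposition 1.** Let $D_i=\sum_{t\le qw}g_{t,i}^2$. If $J_q\ge\tau_0$, then for all $j\ne i$,
$$M_{ii}\ \ge\ 4s|M_{ij}|+\frac{D_i}4+\frac{J_q}8 .$$

*Proof.* Write $\gamma=1/(2b)$. Fix a window $p$ and a coordinate $i$, and let $G_i=\sum_{t\in T_p}g_{t,i}^2\le b$. Draw $u\in U_i$ with probability $W_p(i,u)/W_p(i)$.

The variable $Y=\sum_{t\in T_p}g_{t,i}\langle A_t,u\rangle$ has mean $G_i$, and $Y^2\le bG_i$ by Cauchy–Schwarz. Hoeffding's lemma gives
$$\frac{W_{p+1}(i)}{W_p(i)}=e^{\gamma G_i/4}\,\mathbb E_u e^{-\gamma Y}\le\exp\Big(\frac{\gamma G_i}4-\gamma G_i+\frac{\gamma^2bG_i}2\Big)=e^{-\gamma G_i/2}\le1-\frac{\gamma G_i}4 .$$
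The last step uses $\gamma G_i\le1/2$.

Since $\sum_i\lambda_{p,i}G_i=J_p-J_{p-1}$, window $p$ multiplies the total weight by at most $\exp(-\gamma(J_p-J_{p-1})/4)$. The initial total weight is at most $2d^2\le e^\ell$. Thus $e^{-\gamma L_q(i,u)}\le e^{\ell-\gamma J_q/4}$ for all $i$ and $u$, which gives
$$L_q(i,u)\ge J_q/4-2b\ell\ge J_q/8 .$$
Finally, $L_q(i,e_i\pm4se_j)=M_{ii}\pm4sM_{ij}-D_i/4$. ∎

**Theorem 1.** For any rule that chooses the actions, the following holds with probability at least $1-\delta$. After every window $q$ with $\tau_k\le J_q<\tau_{k+1}$ for some $k\ge0$,

1. $\|\hat\theta-\theta^*\|_\infty\le x_k\le64\sigma\sqrt{\ell/J_q}$;
2. $\mathrm{supp}(\hat\theta)\subset\mathrm{supp}(\theta^*)$;
3. $\|\hat\theta-\theta^*\|_1\le sx_k$.

*Proof.* Since $J_q\le25s^2n$, only levels with $4^k\le n$ occur. There are at most $\log_2(2n)$ of them.

Fix such a level, and put $y=x_k/8$. Apply Lemma 1(a) of Appendix B with $\nu=y/(2\sigma^2)$. Outside an event of probability $2de^{-\ell}$, for all $i$ and $q$,
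$$\Big|\sum_{t\le qw}g_{t,i}\eta_t\Big|\le\frac{yD_i}4+\frac{2\sigma^2\ell}{y}=y\Big(\frac{D_i}4+\frac{\tau_k}8\Big).\tag{2}$$
When $J_q\ge\tau_k$, Proposition 1 bounds the right side by $yM_{ii}$. So $\theta^*$ is feasible in step 5.

Let $z=\theta'-\theta^*$. From $\|\theta'\|_1\le\|\theta^*\|_1$ and sparsity, $\|z\|_1\le2s\|z\|_\infty$. Feasibility of both vectors gives $|(Mz)_i|\le2yM_{ii}$. Since $M_{ii}>0$ and $|M_{ij}|\le M_{ii}/(4s)$,
$$|z_i|\le2y+\frac{\|z\|_1}{4s}\le2y+\frac{\|z\|_\infty}2 .$$
Hence $\|z\|_\infty\le x_k/2$. Thresholding removes every coordinate outside the true support and moves the others by at most $x_k/2$. The three claims follow, and a union bound over the levels finishes the proof. ∎

The vectors $v_{q,i}\in\mathcal V_i$ and the weights $\lambda_{q,i}$ are fixed before window $q$ begins. Take any policy as in Definition 2, and let $\bar Q=\frac1w\mathbb E_q\sum_{t\in T_q}Q(\pi_t)$. Then
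$$\mathbb E_q\sum_{t\in T_q}\int I_q\,d\pi_t=w\sum_i\lambda_{q,i}\,v_{q,i}^\top\bar Q\,v_{q,i}\ \ge\ \frac w{H^2}.\tag{3}$$
This inequality replaces planning. A learner that maximizes $I_q$ over the arms on offer collects expected information at least $H^{-2}$ per round, for every attainable $H$.

**Corollary 1.** Suppose that $H_s\big(\frac1w\mathbb E_q\sum_{t\in T_q}A_tA_t^\top\big)\le H$ in every window, and that $n\ge1600\,ws^2H^2\ell$. With probability at least $1-2\delta$, the final estimate has no false positives and
$$\|\hat\theta-\theta^*\|_\infty\le128\,\sigma H\sqrt{\ell/n},\qquad\|\hat\theta-\theta^*\|_1\le128\,s\sigma H\sqrt{\ell/n}.$$

*Proof.* Apply (3) with $\pi_t$ the point mass at $A_t$. By Lemma 1(b), with probability at least $1-\delta$,
$$J_{n/w}\ge\frac n{2H^2}-b\ell\ge\frac n{4H^2}\ge\tau_0 .$$
Now use Theorem 1. ∎

Warm-PopArt [8, Corollary 1] has the same form of bound, with the larger constant $\max_i(Q^{-1})_{ii}$ in place of $H^2$. It requires i.i.d. covariates and knowledge of $Q$. Its sample size condition also carries the extra factor $1+R_{\max}^2/\sigma^2$.

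## 4 Improved Sparse Linear Bandits using NodeArt

It remains to decide how much reward to give up for a unit of information. Our algorithm proceeds in phases, each of which halves the error bound $x_k$. Within a phase, it adds up the regret that its current uncertainty could have caused. It is then willing to spend a comparable amount on the information needed to end the phase, as in the classical rent-or-buy rule.

> **Algorithm 2: Priced exploration with NodeArt**
>
> Feed all observations to Algorithm 1. In window $q$:
>
> **Warm-up** (if $J_{q-1}<\tau_0$). Play $A_t\in\arg\max_{a\in\mathcal A_t}I_q(a)$.
>
> **Phase $k$** (if $\tau_k\le J_{q-1}<\tau_{k+1}$). Let $\hat\theta$ be the estimate computed when the phase began. Let $S_q$ be the sum of $\rho_t$ over the earlier windows of this phase. For each $t\in T_q$:
>
> 1. Let $\hat a_t$ maximize $\langle\hat\theta,a\rangle$ on $\mathcal A_t$, and put $\hat\Delta_t(a)=\langle\hat\theta,\hat a_t-a\rangle$.
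> 2. Record $\rho_t=\max_{a\in\mathcal A_t}\big\{2x_k\|a-\hat a_t\|_{(s)}-\hat\Delta_t(a)\big\}$.
> 3. Play $A_t\in\arg\max_{a\in\mathcal A_t}\big\{\langle\hat\theta,a\rangle+(S_q/\tau_k)\,I_q(a)\big\}$.

For finite arm sets, a round takes $O(d^2|\mathcal A_t|)$ operations. The whole run also solves $O(\log n)$ linear programs.

**Theorem 2 (Main result).** With probability at least $1-\delta$, Algorithm 2 satisfies the following for all attainable pairs $(\Delta,H)$ simultaneously:
$$\mathrm{Reg}(n)\ \lesssim\ \big(\Delta\,\sigma^2s^2H^2n^2\ell\big)^{1/3}+\sigma sH\sqrt{n\ell}+wR_{\max}s^2H^2\ell .$$

The proof is in Appendix C.

**Comparison with explore-then-commit.** On a fixed spanning arm set, (1) shows that $(2R_{\max},H_*)$ is attainable with $w=1$. The regret never exceeds $2R_{\max}n$, and the smaller of $R_{\max}n$ and the second term is at most the first term. So Theorem 2 implies
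$$\mathrm{Reg}(n)\lesssim(R_{\max}\sigma^2s^2H_*^2n^2\ell)^{1/3}\qquad\text{whenever}\qquad n\ge\frac{R_{\max}}{\sigma}s^2H_*^2\ell .$$
If $\log n\le d/\delta$, then $\ell\lesssim\log(2d/\delta)$, and this is the bound of [8, Theorem 3] up to an absolute constant. That theorem needs a horizon longer by a factor of order $(1+R_{\max}^2/\sigma^2)^{3/2}$.

Other attainable pairs give stronger conclusions.

- *Cheap information.* Suppose the arms with gap at most $\Delta$ support a design with constant $H$. The factor $R_{\max}$ is then replaced by $\Delta$. As $\Delta$ decreases, the rate moves from $n^{2/3}$ to $\sqrt n$ with no change to the algorithm.
- *Arm sets that do not span.* Let $\mathcal A=\{a\in\{\pm1\}^d:\sum_ia_i=0\}$ with even $d\ge50s^2$. Here $H_*=\infty$ and $\mathcal C_{\min}=0$, so the earlier bounds in Table 1 are vacuous. The uniform design has $Q=\frac d{d-1}(I-\mathbf 1\mathbf 1^\top/d)$. Thus $v^\top Qv\ge1-25s^2/d\ge1/2$ on each $\mathcal V_i$, and $H^2=2$ is attainable.
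- *Rare opportunities.* Let the arm sets be i.i.d., and suppose that with probability $p$ the offered set supports a design with constant $H_0$. Use that design when possible, and play optimally otherwise. Since $H_s^{-2}$ is concave, this attains $(2pR_{\max},H_0/\sqrt p)$. The $n^{2/3}$ term therefore does not depend on $p$.

**Improved upper bound with a margin.** The same algorithm also benefits when small estimation errors rarely change the best arm. Let $\psi$ be any deterministic nondecreasing function such that, almost surely in every window,
$$\frac1w\,\mathbb E_q\sum_{t\in T_q}\max_{a\in\mathcal A_t}\big\{5x\|a-a_t^*\|_{(s)}-\Delta_t(a)\big\}\le\psi(x)\qquad\text{for all }x>0.$$
The choice $\psi(x)=10sx$ is always valid. Define the *price of information* at accuracy $x$, and the best design constant, by
$$\mathcal P(x)=\inf H^2\big(\Delta+\psi(x)\big),\qquad H_{\min}=\inf H,$$
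where both infima are over attainable pairs.

**Theorem 3.** With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Reg}(n)\lesssim\min_{K\ge0}\Big\{n\psi(x_K)+\sigma^2\ell\sum_{0\le k<K}\frac{\mathcal P(x_k)}{x_k^2}\Big\}+wR_{\max}s^2H_{\min}^2\ell+\sigma\sqrt w\,\ell .$$

**Corollary 2.** Let $w=1$ and $h_0>0$. Suppose that for all $h>0$, given the past, the probability that an arm other than $a_t^*$ has gap at most $h$ is at most $h/h_0$. Then with probability at least $1-\delta$, for every attainable pair,
$$\mathrm{Reg}(n)\lesssim\sigma sH\sqrt{\frac{\Delta n\ell}{h_0}}+\frac{\sigma^2s^2H^2\ell\log(2n)}{h_0}+(R_{\max}s^2H^2+\sigma)\ell .$$

Under this standard margin condition, the existence of any informative policy gives $\sqrt n$ regret. If the optimal policy is itself informative, then $\Delta=0$ and the regret is polylogarithmic in $n$ and $d$.

## 5 Matching lower bound

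**Theorem 4.** Let $s\ge2$, $H\ge9$, $R>0$ and $0\le\Delta\le R$. Let $d=m(s-1)+1$ for an integer $m\ge\max\{n^2,s,256\}$. For every algorithm there is an environment with i.i.d. finite arm sets, $N(0,\sigma^2)$ noise and an $s$-sparse parameter, in which $R_{\max}\le R$, the pair $(\Delta,H)$ is attainable with $w=1$, and
$$\mathbb E\,\mathrm{Reg}(n)\gtrsim\min\Big\{Rn,\ \big(\Delta\sigma^2s^2H^2n^2\log d\big)^{1/3}+\sigma sH\sqrt{n\log d}+Rs^2H^2\Big\}.$$

With $\delta=1/(2n)$, we have $\ell\lesssim\log d$ in this regime. So the first two terms of Theorem 2 are optimal up to absolute constants. For $w=1$, the warm-up term is optimal up to the factor $\log d$.

**Hidden block construction.** The proof, in Appendix D, places equal coefficients on one of $m$ blocks of coordinates. Informative arms vary strongly inside each block, but their block sums are small. This keeps the diagonal of $Q^{-1}$ of order $H^2$ while revealing little about which block is active.

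Theorem 4 is a worst-case statement. The next result justifies the price $\mathcal P$ in *every* i.i.d. environment, for learners whose estimates tolerate a small departure from sparsity.

**Proposition 2.** Let the arm sets be i.i.d., let $w=1$, and let the noise be $N(0,\sigma^2)$. Suppose that after $n$ rounds a learner outputs $\hat\theta$ with $\mathbb P_\theta(\|\hat\theta-\theta\|_\infty\le x)\ge3/4$ for every $\theta$, sparse or not, with $\|\theta-\theta^*\|_1\le15sx$. Then
$$\mathbb E_{\theta^*}\mathrm{Reg}(n)+n\psi(x)\ge\frac{\sigma^2\mathcal P(x)}{9x^2}.$$

## 6 Conclusion

The $n^{2/3}$ guarantee for sparse linear bandits does not require a fixed arm set, a known covariance, or a precomputed design. Its constant can also be reduced from $R_{\max}H_*^2$ to the cost $\Delta H^2$ of any attainable way to explore, at the price of an additive $\sqrt n$ term that is itself necessary.

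Some questions remain. Our regret bound is optimal over each class specified by $(\Delta,H)$, but we do not claim that it is optimal in each environment, since a learner may not need to estimate every coordinate. The lower bound assumes $d\gtrsim sn^2$. We also do not know the best dependence of the warm-up cost on $w$.

## Appendix A. Related work

**Sparse linear bandits.** The closest results are [7, 8, 17], all for a fixed arm set. The algorithm of [17] also attains the data-rich rate $\sqrt{sdn}$, which we do not address. Hao et al. [6] prove a Bayesian $n^{2/3}$ bound for random contexts, using the context distribution.

Another line of work obtains $\sqrt n$ or polylogarithmic regret when greedy or optimal play is already informative [13, 15]. This corresponds to $\Delta=0$ in our setting. Those papers use compatibility constants, which are in general not comparable with $H_s$.

**Sparse linear regression.** Minimizing the $\ell_1$ norm under contrast constraints, and the sup-norm argument at the end of Theorem 1, are due to Juditsky and Nemirovski [9]; see also [10]. Nodewise residuals as weights come from debiased estimation [18]. Predictable weights for adaptive data appear in [2, 3]. The update in Algorithm 1 is a form of exponentiated gradient [12], and the final thresholding follows [8].

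**Experimental design and exploration.** Learning a design from random arm sets is studied in [16], with sample sizes polynomial in $d$. Exponential potentials for many constraints under an unknown input law are standard in online allocation [4]. Trading estimated regret against information is the principle behind [5, 11].

Our contribution is to let one potential build the contrasts and choose the actions (Proposition 1 and inequality (3)), and to combine it with a self-tuning price. The division into costly informative arms and uninformative rewarding arms in our lower bound follows [7, 8].

## Appendix B. Concentration inequalities

**Lemma 1.**

(a) Let $g_t$ be bounded and determined before $\eta_t$, and let $\nu>0$. With probability at least $1-2e^{-\ell}$, for all $N$,
$$\Big|\sum_{t\le N}g_t\eta_t\Big|\le\frac{\nu\sigma^2}2\sum_{t\le N}g_t^2+\frac\ell\nu .$$

(b) Let $X_q\in[0,c]$ be determined by the end of window $q$. Each of the following holds for all $N$ with probability at least $1-e^{-\ell}$:
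$$\sum_{q\le N}\mathbb E_qX_q\le2\sum_{q\le N}X_q+2c\ell,\qquad\qquad\sum_{q\le N}X_q\le2\sum_{q\le N}\mathbb E_qX_q+c\ell .$$

*Proof.* For (a), apply Ville's inequality to the supermartingales $\exp(\pm\nu\sum g_t\eta_t-\nu^2\sigma^2\sum g_t^2/2)$.

For (b), note that $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. Hence $\exp(\sum(\tfrac12\mathbb E_qX_q-X_q)/c)$ and $\exp(\sum(X_q-2\mathbb E_qX_q)/c)$ are supermartingales, and Ville's inequality applies again. ∎

## Appendix C. Proofs for sparse linear bandits

Call phase $k$ *accurate* if its estimate satisfies claims 1 and 2 of Theorem 1. Accuracy is determined before the phase begins, so it may be used inside $\mathbb E_q$ for windows of that phase. Whether or not the phase is accurate, $0\le\rho_t\le4sx_k$.

**Lemma 2.** In an accurate phase $k$, for every round $t$, arm $a\in\mathcal A_t$ and window $q$,
$$\Delta_t(a)\le\tfrac32\hat\Delta_t(a)+\rho_t,\qquad\hat\Delta_t(a)\le2\Delta_t(a)+\rho_t,\qquad\mathbb E_q\sum_{t\in T_q}\rho_t\le2w\psi(x_k).$$

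*Proof.* Drop the index $t$, and write $x=x_k$ and $\|\cdot\|=\|\cdot\|_{(s)}$. The error $e=\theta^*-\hat\theta$ is $s$-sparse with $\|e\|_\infty\le x$. Therefore
$$|\langle e,a-\hat a\rangle|\le x\|a-\hat a\|\le\tfrac12\big(\rho+\hat\Delta(a)\big).$$
Since $\Delta(a)-\Delta(\hat a)=\hat\Delta(a)+\langle e,\hat a-a\rangle$, it follows that
$$\tfrac12\hat\Delta(a)-\tfrac12\rho\ \le\ \Delta(a)-\Delta(\hat a)\ \le\ \tfrac32\hat\Delta(a)+\tfrac12\rho .$$
Taking $a=a^*$ on the left gives $0\le\Delta(\hat a)\le\rho/2$. The first two claims follow.

For the third, use $\hat\Delta(a)\ge\Delta(a)-\Delta(\hat a)-x\|a-\hat a\|$ and $\Delta(\hat a)\le x\|\hat a-a^*\|$. These give
$$\begin{aligned}2x\|a-\hat a\|-\hat\Delta(a)&\le3x\|a-\hat a\|-\Delta(a)+\Delta(\hat a)\\&\le\big[3x\|a-a^*\|-\Delta(a)\big]+\big[5x\|\hat a-a^*\|-\Delta(\hat a)\big].\end{aligned}$$
Each bracket is at most the maximum in the definition of $\psi$. ∎

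### C.1 Proof of Theorem 3

Assume that an attainable pair exists, since otherwise there is nothing to prove. For each $k$, fix an attainable pair $(\bar\Delta_k,H_k)$ such that
$$C_k:=\tau_kH_k^2\big(\bar\Delta_k+\psi(x_k)\big)\le\tau_k\mathcal P(x_k)+swx_k .$$
Call a window $q$ of phase $k$ *late* if $S_q>4C_k$. Both its phase and its lateness are determined before it begins. Let $\Sigma_k$ be the sum of $\rho_t$ over phase $k$.

**The good event.** We require:

- inequality (2), for every level $k$ with $4^k\le n$;
- the first inequality of Lemma 1(b), for $X_q=J_q-J_{q-1}$ and $c=b$;
- for every such level $k$, the second inequality of Lemma 1(b) with $c=4swx_k$, applied to $\sum_{t\in T_q}\rho_t$ in two ways: restricted to the late windows of phase $k$, and restricted to the windows of all phases $k'\ge k$.

The failure probability is at most $(2d+3)\log_2(2n)e^{-\ell}\le\delta$. We work on the good event, on which every phase is accurate.

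The information is at most $\tau_0+b$ at the end of the warm-up, and at most $4\tau_k+b$ at the end of phase $k$. Since $2b+2b\ell\le\tau_0$, the second requirement gives
$$\sum_{q\in\text{warm-up}}\mathbb E_q[J_q-J_{q-1}]\le3\tau_0,\qquad\sum_{q\in\text{phase }k}\mathbb E_q[J_q-J_{q-1}]\le9\tau_k .\tag{4}$$

**Step 1: the warm-up.** Here $A_t$ maximizes $I_q$. By (3), $\mathbb E_q[J_q-J_{q-1}]\ge w/H_{\min}^2$. By (4), the warm-up lasts at most $3\tau_0H_{\min}^2$ rounds. Its regret is therefore at most $6R_{\max}\tau_0H_{\min}^2$.

**Step 2: the regret of phase $k$ is at most $7\Sigma_k$.** The choice of $A_t$ means that for all $a\in\mathcal A_t$,
$$\frac{S_q}{\tau_k}I_q(A_t)-\hat\Delta_t(A_t)\ \ge\ \frac{S_q}{\tau_k}I_q(a)-\hat\Delta_t(a).\tag{5}$$
Taking $a=\hat a_t$ gives $\hat\Delta_t(A_t)\le(\Sigma_k/\tau_k)I_q(A_t)$. The phase collects information at most $3\tau_k+b\le4\tau_k$. So the estimated gaps of the played arms sum to at most $4\Sigma_k$. By Lemma 2, their true gaps sum to at most $7\Sigma_k$.

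**Step 3: there are few late rounds.** In a late window, (5) and Lemma 2 give, for all $a\in\mathcal A_t$,
$$I_q(A_t)\ge I_q(a)-\frac{\tau_k}{S_q}\big(2\Delta_t(a)+\rho_t\big).$$
Integrate against the policy that attains $(\bar\Delta_k,H_k)$, sum over the window, and apply $\mathbb E_q$. By (3) and Lemma 2,
$$\mathbb E_q[J_q-J_{q-1}]\ge\frac w{H_k^2}-\frac{2w\tau_k\big(\bar\Delta_k+\psi(x_k)\big)}{S_q}\ge\frac w{2H_k^2}.$$
By (4), the late windows of phase $k$ contain at most $18\tau_kH_k^2$ rounds.

**Step 4: bounding $\Sigma_k$.** The windows that are not late form an initial segment of the phase. They contribute at most $4C_k+4swx_k$ to $\Sigma_k$. By the good event, Lemma 2 and Step 3, the late windows contribute at most $72\tau_kH_k^2\psi(x_k)+4swx_k\ell$. Hence
$$\Sigma_k\le76\,C_k+8swx_k\ell .$$
The good event and Lemma 2 also give, for every $K$,
$$\sum_{k\ge K}\Sigma_k\le4n\psi(x_K)+4swx_K\ell .$$

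Use the first bound for $k<K$ and the second for the remaining phases. We have $\tau_k=1024\sigma^2\ell/x_k^2$, $\tau_0=400s^2w\ell$ and $\sum_kswx_k\le4\sigma\sqrt w$. Steps 1 and 2 now give the theorem. ∎

### C.2 Proofs of Theorem 2 and Corollary 2

Fix an attainable pair, and put $\Gamma=sH\sqrt\ell$. Given $\varepsilon>0$, let $K\ge0$ be the least integer with $sx_K\le\varepsilon$.

For Theorem 2, take $\psi(x)=10sx$. Summing geometric series bounds the minimum in Theorem 3 by a constant times
$$n\varepsilon+\sigma^2\Gamma^2\Big(\frac\Delta{\varepsilon^2}+\frac1\varepsilon\Big).$$
Choose $\varepsilon=\max\{(\Delta\sigma^2\Gamma^2/n)^{1/3},\ \sigma\Gamma/\sqrt n\}$. This yields the first two terms of Theorem 2.

If $n\ge w\ell$, the extra term $\sigma\sqrt w\,\ell$ is at most $\sigma\Gamma\sqrt n$. If $n<w\ell$, the trivial bound $2R_{\max}n$ is at most twice the warm-up term. The good event does not depend on the pair, so the bound holds for all pairs at once. ∎

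For Corollary 2, the maximum in the definition of $\psi$ is at most $10sx$. It vanishes unless an arm other than $a_t^*$ has gap at most $10sx$. So $\psi(x)=100s^2x^2/h_0$ is valid, and the minimum in Theorem 3 is at most a constant times
$$\frac{n\varepsilon^2}{h_0}+\sigma^2\Gamma^2\Big(\frac\Delta{\varepsilon^2}+\frac K{h_0}\Big).$$
Choose $\varepsilon^2=\max\{\sigma\Gamma\sqrt{\Delta h_0/n},\ \sigma^2/n\}$. Since $sx_0\le2\sigma$, we have $K\lesssim\log(2n)$, and the claim follows. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Theorem 4

**Construction.** Put
$$p=s-1,\qquad h=\sqrt{H^2-64}\ge4,\qquad\Lambda^2=\frac{p^2h^2\log m}{16}.$$
Since $d\le m^2$, we have $\Lambda^2\gtrsim s^2H^2\log d$. Split the coordinates into a special coordinate $0$ and blocks $B_1,\dots,B_m$ of size $p$.

Let $X$ be a random vector with $X_0=0$ and independent blocks
$$X_{B_l}=\tfrac18\Pi\zeta_l+\frac{\xi_l}p\mathbf 1 .$$
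Here $\zeta_l$ is uniform on $\{\pm1\}^p$, and $\Pi$ is the projection onto $\mathbf 1^\perp$. The variable $\xi_l$ is independent of $\zeta_l$ and symmetric, with $|\xi_l|\le p/4$ and $\mathbb E\xi_l^2=h^{-2}$. Unless stated otherwise, $\xi_l=\pm1/h$.

Then $\mathbb EX=0$ and $\|X\|_\infty\le1/2$. Each block has covariance $\Pi/64+\mathbf 1\mathbf 1^\top/(ph)^2$. Its inverse is $64\Pi+h^2\mathbf 1\mathbf 1^\top$, whose diagonal entries are at most $H^2$.

Let $c_l=\frac12\mathbf 1_{B_l}$. For $\varepsilon>0$ and $\beta\ge0$, define
$$\theta^0=-\beta e_0,\qquad\theta^j=\frac{2\varepsilon}p\mathbf 1_{B_j}-\beta e_0\quad(j\in[m]).$$
Write $\mathbb P_j$ for the law of the interaction under $\theta^j$. For $j\ge1$,
$$\langle\theta^j,c_l\rangle=\varepsilon\,\mathbb 1\{l=j\},\qquad\langle\theta^j,X\rangle=\frac{2\varepsilon\xi_j}p\in\Big[-\frac\varepsilon2,\frac\varepsilon2\Big].$$

We use two families of environments.

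*Costly information.* Let $\varepsilon\le\Delta$ and $\beta=\Delta-\varepsilon$. The arm set is fixed. It consists of the *guesses* $c_1,\dots,c_m$ and the *probes* $e_0+z$, for $z$ in the support of $X$. Under $\theta^j$, guess $j$ is optimal, every other arm has gap at least $\varepsilon/2$, and every probe has gap at least $\Delta/2$. By (1), playing $e_0+X$ attains $(\Delta,H)$. All mean rewards are at most $\Delta\le R$ in absolute value.

*Free information.* Let $\varepsilon\le R/2$ and $\beta=0$. The arm set is $\mathcal A_t=\{X_t+\omega_te_0+c_l:l\in[m]\}$, with independent copies $X_t$ of $X$ and independent random signs $\omega_t$. Playing arm $l$ counts both as a probe and as guess $l$. Under $\theta^j$, arm $j$ is optimal and all other arms have gap $\varepsilon$. The second moment matrix of the optimal arm dominates that of $X_t+\omega_te_0$. So $(0,H)$, and hence $(\Delta,H)$, is attainable. All mean rewards are at most $3\varepsilon/2\le R$ in absolute value.

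**Claim.** In either family, let $N\le\sigma^2\Lambda^2/\varepsilon^2$ be a nonnegative integer. Let $E_j$ be the event that guess $j$ is played within the horizon and before the $(N+1)$-st probe, if there is one. Then $\mathbb P_j(E_j)\le1/2$ for some $j\in[m]$.

*Proof.* At most $n$ guesses are played, so some $j$ has $\mathbb P_0(E_j)\le n/m\le m^{-1/2}$.

Let $\tilde{\mathbb P}_j$ be the law in which the first $N$ probes have their means under $\theta^0$ shifted by $2\varepsilon\xi_j/p$, while all other rewards follow $\theta^0$. The laws $\mathbb P_j$ and $\tilde{\mathbb P}_j$ agree until guess $j$ or the $(N+1)$-st probe is selected. At that point $E_j$ is decided, so $\mathbb P_j(E_j)=\tilde{\mathbb P}_j(E_j)$.

By the chain rule,
$$\mathrm{KL}(\tilde{\mathbb P}_j\,\|\,\mathbb P_0)\le\frac{2N\varepsilon^2}{\sigma^2p^2h^2}\le\frac{\log m}8 .$$
The data processing inequality gives
$$\tilde{\mathbb P}_j(E_j)\cdot\frac{\log m}2\le\frac{\log m}8+\log2\le\frac{\log m}4 .\qquad∎$$

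**The $\sqrt n$ term.** Use free information with $\varepsilon=\min\{R/2,\ \sigma\Lambda/\sqrt n\}$ and $N=n$. On $E_j^c$ the regret equals $n\varepsilon$. The expected regret is therefore at least $\frac14\min\{Rn,\ \sigma\Lambda\sqrt n\}$.

**The $n^{2/3}$ term.** Let $F=(\Delta\sigma^2\Lambda^2n^2)^{1/3}$. If $\Delta\le\sigma\Lambda/\sqrt n$, then $F\le\sigma\Lambda\sqrt n$, and the previous case suffices.

Otherwise $\varepsilon:=F/n\le\Delta$. Use costly information with $N=\lfloor\sigma^2\Lambda^2/\varepsilon^2\rfloor$. On $E_j^c$, either at least $N+1$ probes are played or the optimal arm is never played. The regret is then at least
$$\tfrac12\min\{(N+1)\Delta,\ n\varepsilon\}=F/2 .$$
So the expected regret is at least $F/4$.

**The warm-up term.** Use free information with $\varepsilon=R/2$. This time let $\xi_l=\pm p/4$ with total probability $\alpha=16/(ph)^2\le1$, and $\xi_l=0$ otherwise. Put $N=\min\{n,\lceil1/(4\alpha)\rceil\}$.

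Choose $j$ such that arm $j$ is played under $\mathbb P_0$ with probability at most $n/m\le1/16$. Couple $\mathbb P_j$ and $\mathbb P_0$ through the same arm sets, noise and internal randomness. With probability at least $3/4$, we have $\xi_j=0$ in each of the first $N-1$ rounds. On that event, the two runs select the same actions in the first $N$ rounds, up to and including the first selection of arm $j$.

Hence, under $\mathbb P_j$, arm $j$ is missed in all of the first $N$ rounds with probability at least $1/2$. The expected regret is at least $NR/4\gtrsim R\min\{n,s^2H^2\}$.

Taking the largest of the three bounds proves the theorem. ∎

### D.2 Proof of Proposition 2

Under $\theta^*$, take the conditional law of $A_t$ given $\mathcal A_t$ and average it over $t$. This defines a stationary policy. Its mean gap is $\Delta=\mathbb E_{\theta^*}\mathrm{Reg}(n)/n$, and its second moment matrix is $\bar Q=\frac1n\sum_t\mathbb E_{\theta^*}[A_tA_t^\top]$.

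Let $H=H_s(\bar Q)$, and let $v\in\mathcal V_i$ attain the minimum in Definition 1. The vector $\theta=\theta^*+3xv$ is within $\ell_1$ distance $15sx$ of $\theta^*$, and at $\ell_\infty$ distance at least $3x$. So the event $\{\|\hat\theta-\theta^*\|_\infty\le x\}$ has probability at least $3/4$ under $\theta^*$ and at most $1/4$ under $\theta$. By the chain rule and data processing,
$$\frac{9nx^2}{2\sigma^2H^2}=\mathrm{KL}(\mathbb P_{\theta^*}\,\|\,\mathbb P_\theta)\ge\frac12\log3\ge\frac12 .$$
Thus $H$ is finite, $(\Delta,H)$ is attainable, and
$$n\big(\Delta+\psi(x)\big)\ge\frac{\sigma^2H^2\big(\Delta+\psi(x)\big)}{9x^2}\ge\frac{\sigma^2\mathcal P(x)}{9x^2}.\qquad∎$$
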